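# How much can irrelevant covariates improve a single index approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract** When a single index model is only an approximation, the best index may give weight to covariates on which the regression function does not depend. We determine how much such covariates can help. Let a square integrable regression function depend on $s\ge2$ of $p$ covariates. For every elliptical design with $p\ge s+2$, the least squared approximation error attainable with the relevant covariates is at most 4 times the unrestricted one. No such constant exists when $p=s+1$. The largest gain in correlation over all elliptical designs is $\{1+o(1)\}\sqrt{1/s+1/(p-s)}$ as $s\to\infty$, uniformly in $p>s$. Analogous results hold for any fixed number of indices. For the uniform design on a ball, we find the exact worst-case cost of deleting the irrelevant coefficients of an index, for every $s$ and $p$. This factor is always below $3/2$. All results concern population risks.

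**Keywords** Single index model · Variable selection · Misspecification · Elliptical distribution · Approximation factor

**Mathematics Subject Classification** Primary 62G08 · Secondary 62H12

## 1 Introduction

The single index model has long served both as a regression model and as a tool of approximation. Ichimura (1993) and Härdle et al. (1993) studied least squares estimation of the index when the model is correct. Friedman and Stuetzle (1981) fitted an index as the first step of projection pursuit. Hall (1989) and Andresen (2014) analysed estimates of the best index of a general regression function.

Wang and Yang (2009) took the second view. In the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad E(\varepsilon|X)=0,\quad E(\varepsilon^2|X)=1,\tag{1}$$

with $X\in R^p$, they approximated $m$ by

$$g(X'\beta)=E(Y|X'\beta)\tag{2}$$

and estimated by B splines the $\beta$ of least risk. Their covariates have a density bounded away from zero and infinity on a ball, and their Beta transformation of the index is built on the uniform design on that ball.

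Li et al. (2017) added the penalties of Fan and Li (2001) to this method in order to select variables. Their oracle knows which coefficients of the best index vanish. A second oracle is equally natural: it knows which covariates $m$ depends on. Since (2) is only an approximation, the two can disagree completely. In Example 1 below, $m$ depends on four of five covariates and the best index uses only the fifth. It is therefore natural to ask how much the second oracle can lose.

Earlier work treats cases in which nothing is lost. Li and Duan (1989) and Cook and Li (2002) showed that, under a linearity condition satisfied by elliptical designs, fits with a convex criterion point into the relevant subspace. Hall and Li (1993) showed that this condition holds approximately for most directions in high dimension. Bühlmann and van de Geer (2015) proved that, for a normal design, the best linear approximation uses only relevant covariates. For a normal design, irrelevant covariates cannot improve (2) either, because they contribute a linear function of the relevant ones plus independent noise. Yin et al. (2008) used elliptical predictors to reduce an information-based search for several indices to successive single index searches. The convexity arguments do not apply when the link is fitted freely, and we know of no bound on the resulting loss for general elliptical designs.

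In this paper we give such bounds, with no condition on the radial distribution and no smoothness of $m$. The idea is to rotate the irrelevant part of an index into a random relevant direction while keeping the link. The resulting bound on the gain in correlation has the exact leading constant as $s\to\infty$. For the uniform design on a ball, simple deletion suffices and its exact cost can be found. There we use the known expansion of ridge functions on a ball (Logan and Shepp 1975; Petrushev 1998).

Section 2 states the results and their consequence for penalized selection. Section 3 gives exact examples, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Method

### 2.1 Approximation with and without the irrelevant covariates

Let $S=\{1,\dots,s\}$ and $q=p-s\ge1$. Assume that $m$ depends only on $X_S=(X_1,\dots,X_s)'$ and that $0<\operatorname{Var}m(X)<\infty$. We call the other covariates irrelevant. Let $\mathcal S\subset R^p$ be the span of the first $s$ coordinate vectors, and let $\beta_S$ be the projection of $\beta$ on $\mathcal S$.

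We allow $d$ indices, so that (2) is the case $d=1$. For a $p\times d$ matrix $B$, put

$$\Delta(B)=E\big[m(X)-E\{m(X)|B'X\}\big]^2,\qquad \varrho(B)=\Big\{1-\frac{\Delta(B)}{\operatorname{Var}m(X)}\Big\}^{1/2}.$$

Thus $\varrho(B)$ is the largest correlation of $m(X)$ with a function of $B'X$, and the prediction risk is $\mathcal R(B)=\Delta(B)+E\sigma^2(X)$.

Let $\Delta_{\rm all}$ and $\varrho_{\rm all}$ be the infimum of $\Delta$ and the supremum of $\varrho$ over all $B$. Define $\Delta_{\rm rel}$ and $\varrho_{\rm rel}$ in the same way, with the columns of $B$ restricted to $\mathcal S$.

We call $X$ elliptical if it is an invertible affine image of a vector whose law is invariant under all orthogonal maps. Neither moments nor a density are required. For $s\ge2d$ and $q\ge d$, denote

$$\lambda_1=\Big\{\frac{dq}{(s-d)(p-2d)}\Big\}^{1/2},\qquad \lambda_2=\Big\{\frac{d(s-d)}{q(p-2d)}\Big\}^{1/2}.\tag{3}$$

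**Theorem 1** *Let $X$ be elliptical.*

(i) *If $s\ge2d$ and $q\ge d$, then $\varrho_{\rm all}-\varrho_{\rm rel}\le\lambda_1+\lambda_2$.*

(ii) *If $s\ge2d$ and $q>d$, then $\lambda_2<1$ and*
$$\Delta_{\rm rel}\le\frac{1+\lambda_1}{1-\lambda_2}\,\Delta_{\rm all}.$$

(iii) *If $s>d$ and $q>d$, then $\Delta_{\rm rel}\le4^d\Delta_{\rm all}$.*

To describe the worst case, let $\Gamma_d(s,p)$ be the supremum of $\varrho_{\rm all}-\varrho_{\rm rel}$ over all elliptical designs and all $m$. Let $K_d(s,p)$ be the least constant $K$ such that $\Delta_{\rm rel}\le K\Delta_{\rm all}$ for all of them. Put

$$\kappa=\frac1s+\frac1{p-s}.$$

**Theorem 2** (Sharpness) *Fix $d\ge1$.*

(i) *As $s\to\infty$, uniformly in $p\ge s+d$,*
$$\Gamma_d(s,p)=\{1+o(1)\}\sqrt{d\kappa}.$$

(ii) *There are positive constants $c_d,C_d,s_d$ such that, for $s\ge s_d$ and $p>s+d$,*
$$c_d\sqrt\kappa\le K_d(s,p)-1\le C_d\sqrt\kappa.$$

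(iii) *If $d<s<p\le s+d$, then $K_d(s,p)=\infty$.*

*These statements remain true if $m$ is restricted to polynomials, and $X$ to spherical densities that are smooth and positive on a closed ball and zero outside it.*

**Remark 1** For $s>d$, the factor $K_d(s,p)$ is thus finite exactly when there are more irrelevant covariates than indices. The worst case is mild when both $s$ and $p-s$ are large. Increasing $p$ alone leaves a gain of order $s^{-1/2}$.

**Remark 2** A small loss does not imply that the two oracles select similar variables. For $d=1$, every best unit index in the example constructed for Theorem 2(i) satisfies $\|\beta_S\|\to0$, however large $p$ is.

For the uniform design on a ball the loss is smaller, and the constants can be found exactly. Let $d=1$, interpret $\beta=0$ as the constant fit, and denote

$$L_1=1+\frac{s-1}{(p+1)(p-s+1)},\qquad L_0=1+\frac{s}{(p+2)(p-s+1)}.$$

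Then $L_1<L_0<3/2$.

**Theorem 3** *Let $X$ be uniform on the unit ball, $d=1$ and $2\le s<p$.*

(i) *For every $m$ and $\beta$,*
$$\Delta(\beta_S)\le L_1\Delta(\beta)\ \text{ if }\beta_S\ne0,\qquad \Delta(0)\le L_0\Delta(\beta)\ \text{ if }\beta_S=0.\tag{4}$$
*Neither constant can be lowered for any $(s,p)$. Moreover $\Delta_{\rm rel}\le L_1\Delta_{\rm all}$, and the supremum of $\Delta_{\rm rel}/\Delta_{\rm all}$ over all $s,p,m$ is $3/2$.*

(ii) *There are $m$ and $\beta$ with $\beta_S=0$ and $\varrho(\beta)>\varrho_{\rm rel}$ if and only if $s>p/2+1$.*

(iii) *If $s\ge3$, then for each fixed $(s,p)$ the ratio $\varrho_{\rm all}/\varrho_{\rm rel}$ is unbounded over polynomials $m$.*

**Remark 3** Part (iii) explains the form of the other bounds. Irrelevant covariates can multiply the explained variance by an arbitrarily large factor, although on the ball they cannot remove a third of the unexplained variance.

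**Remark 4** Suppose that the density of $X$ lies between $c_f>0$ and $C_f$ on a ball centred at the origin and vanishes outside it, as in Wang and Yang (2009). Since $\Delta(\beta)=\inf_gE\{m(X)-g(X'\beta)\}^2$, a change of measure gives (4) with both constants multiplied by $C_f/c_f$. In particular $\Delta_{\rm rel}\le\frac32(C_f/c_f)\Delta_{\rm all}$ for every design of that class.

### 2.2 Implementation

The proof of Theorem 1 is constructive. Suppose that $d=1$, $s\ge2$, $q\ge2$, and that $S$ is known to contain the relevant covariates. Any fit $g(X'\beta)$ with finite second moment can be modified as follows.

*Step 1* Pass to coordinates in which $X$ is spherical and $\mathcal S$ still represents the linear functions of $X_S$.

*Step 2* Take a unit vector $u\in\mathcal S$ with $\beta_S=\|\beta_S\|u$, and draw $w$ uniformly from the unit vectors of $\mathcal S$ orthogonal to $u$.

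*Step 3* Keep $g$ and replace $\beta$ by $\beta_S+\|\beta-\beta_S\|w$.

On average over $w$, the squared error increases by at most the factor in Theorem 1(ii).

On the ball, Theorem 3 also tells us how large a penalty excludes the irrelevant covariates. Let $\|\beta\|_0$ be the number of nonzero coefficients. Consider the population form of an information criterion,

$$Q_\tau(\beta)=\log\mathcal R(\beta)+\tau\|\beta\|_0,\qquad\beta\in R^p,$$

where $0<E\sigma^2(X)<\infty$.

**Corollary 1** *Assume the setting of Theorem 3. If $\tau>\log L_0$, no minimizer of $Q_\tau$ uses an irrelevant covariate. If $s>p/2+1$ and $0<\tau<\log L_0$, there are a polynomial $m$ and a constant $\sigma>0$ for which every minimizer consists of one irrelevant covariate.*

For $s\ll p$, the sufficient level $\log L_0$ is about $s/p^2$.

## 3 Numerical studies

The values in this section are computed from exact formulas, with $d=1$. No simulation is involved.

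### 3.1 Examples

**Example 1** Let $X$ be uniform on the unit ball and $m(x)=\|x_S\|^2$. By (12) in the Appendix, for unit $\beta$,

$$\varrho^2(\beta)=\frac{\{(p+2)\|\beta_S\|^2-s\}^2}{(p+1)s(p-s+2)}.\tag{5}$$

If $s>p/2+1$, every best index has $\beta_S=0$. For $p=s+1$ and $s\ge4$,

$$\varrho_{\rm all}^2=\frac{s}{3(s+2)},\qquad\varrho_{\rm rel}^2=\frac3{s(s+2)}.$$

These equal $2/9$ and $1/8$ when $s=4$, and tend to $1/3$ and $0$ as $s\to\infty$.

**Example 2** Log-concavity cannot replace ellipticity. Let $X_1,\dots,X_{p-1}$ be independent standard normal. Put $m(x)=\|x_S\|^2/2$ and $X_p=m(X)+e$, where $e$ is an independent standard exponential variable. The joint density is log-concave. Here $\Delta_{\rm rel}=(s-1)/2$ and $\Delta_{\rm all}\le1$. Thus the error ratio is unbounded in $s$, and the gain in correlation tends to one.

### 3.2 Application

Table 1 evaluates the bounds. Its first two rows use the dimensions of the simulation and of the body fat analysis in Li et al. (2017). We do not claim that those designs are elliptical.

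**Table 1** Bounds on the error ratio and the sufficient penalty level

| $s$ | $p$ | Elliptical: $(1+\lambda_1)/(1-\lambda_2)$ | Ball: $L_1$ | Ball: $\log L_0$ |
|---|---|---|---|---|
| 3 | 5 | 3.732 | 1.1111 | 0.1335 |
| 4 | 13 | 1.843 | 1.0214 | 0.0263 |
| 20 | 100 | 1.270 | 1.0023 | 0.0024 |
| 100 | 1000 | 1.107 | 1.0001 | 0.0001 |

## 4 Conclusion

We compared the best single index approximation with the best one that uses only the relevant covariates. For elliptical designs with at least two relevant and two irrelevant covariates, their squared errors differ by a factor of at most 4. The worst-case gain in correlation is asymptotically $\sqrt{1/s+1/(p-s)}$ as $s\to\infty$. For the uniform design on a ball, the exact cost of deletion gives a penalty level that excludes all irrelevant covariates.

We have found the order of $K_d(s,p)-1$ for large $s$, but not its leading constant, and we do not claim that the constant 4 is optimal. Corollary 1 concerns the population criterion. A sample version with growing $p$ would need separate estimates for the B spline fit.

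## Appendix

For a subspace $A$, let $O(A)$ be the group of orthogonal maps that fix $A^\perp$ pointwise. Given an orthogonal representation of a group on a real Hilbert space, write $F=F^0+F^1$, where $F^0$ is the projection of $F$ on the fixed vectors.

The first lemma bounds the angle between two spaces of invariants. Such angles are classical, and we claim no novelty for the constant. Related computations appear for Radon transforms on Grassmannians (Grinberg 1986) and for Kac's model (Carlen et al. 2003; Maslen 2003). We give a direct proof.

**Lemma 1** *Consider a continuous orthogonal representation of $O(R^D)$. Let $V\subset A\subset R^D$ have dimensions $1\le e\le a<D$. If $F$ is fixed by $O(A)$ and $\Psi$ is fixed by $O(V^\perp)$, then*

$$|\langle F^1,\Psi^1\rangle|\le\Big\{\frac{e(D-a)}{a(D-e)}\Big\}^{1/2}\|F^1\|\,\|\Psi^1\|.$$

*Proof* Choose coordinates so that $V$ and $A$ are spanned by the first $e$ and the first $a$ axes. Let $J_{ij}$ be the skew-adjoint generator of rotations in the $(i,j)$ plane.

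By the Peter–Weyl theorem, the space is the orthogonal sum of the eigenspaces of the Casimir operator $-\sum_{i<j}J_{ij}^2$. The projections on these eigenspaces commute with the group. The components of $F$ and $\Psi$ with eigenvalue zero are fixed by all rotations and by a reflection, so they are $F^0$ and $\Psi^0$. By the Cauchy–Schwarz inequality, it is enough to treat $F$ and $\Psi$ in one eigenspace with eigenvalue $c>0$.

We have $J_{ij}F=0$ if $i,j\le a$, and $J_{ij}\Psi=0$ if $i,j>e$. Hence

$$c\langle F,\Psi\rangle=\sum_{i<j}\langle J_{ij}F,J_{ij}\Psi\rangle=\sum_{i\le e,\ j>a}\langle J_{ij}F,J_{ij}\Psi\rangle.$$

Permutations of the first $a$ axes fix $F$. So, for $j>a$, the norm $\|J_{ij}F\|$ does not depend on $i\le a$. Likewise, for $i\le e$, the norm $\|J_{ij}\Psi\|$ does not depend on $j>e$. Therefore

$$\sum_{i\le e,\ j>a}\|J_{ij}F\|^2\le\frac ea\,c\|F\|^2,\qquad\sum_{i\le e,\ j>a}\|J_{ij}\Psi\|^2\le\frac{D-a}{D-e}\,c\|\Psi\|^2.$$

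The Cauchy–Schwarz inequality finishes the proof. □

In what follows, norms and inner products of random variables are those of $L^2$, and $m$ also denotes $m(X)$.

**Lemma 2** *Let $X$ be spherical, and let $A_1\subset\mathcal S$ and $A_2\subset\mathcal S^\perp$ have dimensions $a_1,a_2\ge e\ge1$. Suppose that the projections of the columns of $B$ on $A_1\oplus A_2$ lie in a subspace $V\subset A_2$ of dimension $e$. Put*

$$\mu_1^2=\frac{ea_2}{a_1(a_1+a_2-e)},\qquad\mu_2^2=\frac{ea_1}{a_2(a_1+a_2-e)}.$$

*For any $\Psi=g(B'X)\in L^2$ there is $h\in O(A_1\oplus A_2)$, with $hV\subset A_1$, such that $\Psi^*=g((hB)'X)$ satisfies*

$$\langle m,\Psi^*\rangle\ge\langle m,\Psi\rangle-(\mu_1+\mu_2)\|m\|\|\Psi\|,\tag{6}$$

$$(1-\mu_2)\|m-\Psi^*\|^2\le(1+\mu_1)\|m-\Psi\|^2.\tag{7}$$

*Proof* The group $O(A_1\oplus A_2)$ acts on $L^2$ by $(hF)(x)=F(h^{-1}x)$. The function $m$ is fixed by $O(A_2)$, and $\Psi$ is fixed by the elements that fix $V$ pointwise. With $t=\|m^1\|\|\Psi^1\|$, Lemma 1 gives

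$$\langle m,\Psi\rangle\le\langle m^0,\Psi^0\rangle+\mu_2t.\tag{8}$$

Choose $h_0$ in the group with $h_0V\subset A_1$, and let $\bar m$ be the average of $m$ over $O(A_1)$. Then $\bar m^0=m^0$ and $\|\bar m^1\|\le\|m^1\|$. Apply Lemma 1 to $\bar m$ and $h_0\Psi$, with the subspaces $h_0V\subset A_1$. For Haar measure on $O(A_1)$, this gives

$$\int\langle m,kh_0\Psi\rangle\,dk=\langle\bar m,h_0\Psi\rangle\ge\langle m^0,\Psi^0\rangle-\mu_1t.\tag{9}$$

Take $h=kh_0$, where $k$ attains at least this average. Then (6) follows from (8) and (9).

Next put $T=\|m^1\|^2+\|\Psi^1\|^2$, so that $T\ge2t$. Since $\|\Psi^*\|=\|\Psi\|$, the same two inequalities give

$$\|m-\Psi\|^2\ge\|m^0-\Psi^0\|^2+(1-\mu_2)T,$$

$$\|m-\Psi^*\|^2\le\|m^0-\Psi^0\|^2+(1+\mu_1)T.$$

As $\mu_2\le1$, these imply (7). □

*Proof of Theorem 1* An invertible affine change of variables makes $X$ spherical. After a rotation, the linear functions of $X_S$ again correspond to $\mathcal S$. Given $B$, choose a $d$-dimensional subspace $U\subset\mathcal S$ containing the projections of its columns on $\mathcal S$. Put $A_1=\mathcal S\cap U^\perp$.

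For (i) and (ii), take $A_2=\mathcal S^\perp$ and $e=d$. Let $V\subset A_2$ be a $d$-dimensional subspace containing the projections of the columns on $A_2$. Then $\mu_i=\lambda_i$, and the columns of $hB$ lie in $\mathcal S$. Applying (6) to centred $m$ and $\Psi$ of unit norm gives (i). Since $\lambda_2^2\le d/q$, (7) gives (ii).

For (iii), suppose that the projections of the columns on $\mathcal S^\perp$ span a space of dimension $j\ge1$. Write this space as an orthogonal sum $V_0\oplus V$ with $\dim V=1$. Take $A_2=\mathcal S^\perp\cap V_0^\perp$ and $e=1$. Then $a_1=s-d\ge1$ and $a_2=q-j+1\ge2$, so $\mu_2<1$.

The inequality $(1+\mu_1)/(1-\mu_2)\le4$ is equivalent to

$$9a_1a_2(a_1+a_2-1)-(a_2+4a_1)^2\ge0.$$

The left side increases in $a_2\ge2$, and equals $2(a_1-1)(a_1+2)\ge0$ at $a_2=2$. Thus Lemma 2 multiplies the squared error by at most 4. The columns of $hB$ lie in $\mathcal S+V_0$, so $j$ has decreased. Repeating the step at most $d$ times proves (iii). □

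*Proof of Theorem 2* By (3),

$$\lambda_1+\lambda_2=(p-d)\Big\{\frac d{q(s-d)(p-2d)}\Big\}^{1/2}=\{1+o(1)\}\sqrt{d\kappa}.$$

Also $\lambda_2^2\le d/(d+1)$ when $q>d$. This gives the upper bounds in (i) and (ii). For the lower bounds, consider any sequence with $s\to\infty$ and $p\ge s+d$.

*The design and the regression function.* Let $\omega$ be uniform on the unit sphere of $R^p$, and let $\zeta$ be an independent symmetric sign. For $s^{-1/3}\le\delta\le1/2$, put

$$W=1+\delta\zeta,\qquad X=\sqrt{pW}\,\omega,\qquad\xi=\frac ps\|\omega_S\|^2-1.$$

Then $\|X_S\|^2/s=W(1+\xi)$ and $E\xi=0$. The variance of $\xi$ is

$$\eta^2=\frac{2q}{s(p+2)}\ge\frac2{s(s+3)}.$$

Write $\omega$ as a normalized standard normal vector. Then $\xi\chi_p^2/p=\chi_s^2/s-\chi_p^2/p$, with $\xi$ independent of $\chi^2_p$. Hence $E|\xi|^k\le C_ks^{-k/2}$ for every $k\ge1$.

For $0\le\alpha\le1$, define

$$m^*=\alpha\zeta-\xi/\eta.$$

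It has mean zero and variance $1+\alpha^2$. To obtain a function of $X_S$, put

$$\hat\zeta=\operatorname{sign}\Big(\frac{\|X_S\|^2}s-1\Big),\qquad\hat\xi=\frac{\|X_S\|^2}{s(1+\delta\hat\zeta)}-1,\qquad m=\alpha\hat\zeta-\hat\xi/\eta.$$

On the event $|\xi|<\delta/2$ we have $m=m^*$. Its complement has probability $O(s^{-k/6})$ for every $k$, and always $|m-m^*|\le Cs(1+|\xi|)$. Therefore $\|m-m^*\|=O(s^{-1})=o(\sqrt\kappa)$, and we may calculate with $m^*$.

*Conditional expectations.* Let $B'B=I_d$ and $B'P_{\mathcal S}B=\gamma I_d$, where $P_{\mathcal S}$ is the projection on $\mathcal S$. The value $\gamma=1$ covers all orthonormal $B$ with columns in $\mathcal S$. The value $\gamma=0$ is available because $q\ge d$.

Put $T=\sqrt p\,B'\omega$ and $Z=B'X=\sqrt W\,T$. Their joint law with $\zeta$ does not depend on $B$. We have

$$E(\omega\omega'|T)=\frac{BTT'B'}p+\Big(1-\frac{\|T\|^2}p\Big)\frac{I-BB'}{p-d},$$

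and so

$$E(\xi|T)=\frac{p\gamma-s}{s(p-d)}\,(\|T\|^2-d).$$

Define $\phi=E(\zeta|Z)$ and $\psi=E(\|T\|^2-d\,|\,Z)$. It follows that

$$E(m^*|Z)=\alpha\phi+\{(1-\gamma)b-b_1\}\psi,\tag{10}$$

where

$$b=\frac p{s(p-d)\eta}\sim\sqrt{\kappa/2},\qquad b_1=\frac q{s(p-d)\eta}=O(s^{-1/2}).$$

Given $W=w$, the density of $Z$ is a constant multiple of

$$w^{-d/2}\{1-\|z\|^2/(pw)\}_+^{(p-d-2)/2}.$$

Thus $\phi=\tanh\{\ell(Z)/2\}$, where $\ell$ is the log likelihood ratio of $w=1+\delta$ against $w=1-\delta$. All moments of $T$ are bounded in $p$, and $T$ converges in law to $N(0,I_d)$.

(i) Take $\delta=s^{-1/3}$ and $\alpha=2b_1/\delta$, so that $\alpha\to0$. Differentiating the log density in $w$ shows that, for $\|z\|^2\le p/4$,

$$\ell(z)=\delta(\|z\|^2-d)+O\{\delta(\delta+p^{-1})(1+\|z\|^4)\}.$$

The complementary set has probability $O(p^{-k})$ for every $k$. Since $|\phi|\le1$ and $\tanh x=x+O(x^2)$, we obtain $2\phi/\delta-(\|Z\|^2-d)\to0$ in $L^2$.

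Also $\|T\|^2-\|Z\|^2\to0$ in $L^2$. Hence $\psi-(\|Z\|^2-d)\to0$ in $L^2$, and $\|\psi\|^2\to2d$. Consequently $\|\alpha\phi-b_1\psi\|=o(b_1)$. By (10), uniformly in $\gamma$,

$$\varrho(B)=\{1-\gamma+o(1)\}\sqrt{d\kappa}.$$

Taking $\gamma=1$ and $\gamma=0$ proves (i). For $d=1$, every unit vector is covered, with $\gamma=\|\beta_S\|^2$. This proves Remark 2.

(ii) Take $\delta=1/2$ and $\alpha=1$. Then $\ell(z)$ converges locally uniformly to $\frac23\|z\|^2-\frac d2\log3$, which is strictly increasing in $\|z\|$. Two strictly increasing functions of $\|T\|$ have positive covariance. Conditioning on $W$, we see that

$$\langle\phi,\psi\rangle=E\{\phi\,(\|T\|^2-d)\}$$

converges to a positive constant depending only on $d$.

By (10), the explained variance of $m^*$ at $\gamma=0$ exceeds that at $\gamma=1$ by at least

$$2b\langle\phi,\psi\rangle-b_1^2\|\psi\|^2\ge c\sqrt\kappa$$

for large $s$, where $c>0$ depends only on $d$. Thus $\Delta_{\rm rel}-\Delta_{\rm all}\ge c\sqrt\kappa/2$ eventually. Since $\Delta_{\rm all}\le2+o(1)$, (ii) follows.

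(iii) Take $X=\omega$ and $m(x)=\|x_S\|^2$. Then $m(X)=1-\sum_{j>s}X_j^2$ is a function of $q\le d$ indices, so $\Delta_{\rm all}=0$. All $d$-dimensional subspaces of $\mathcal S$ give the same error. That error is positive, because $X_S$ has a density and $d<s$.

*Smooth designs.* Fix one of these examples and a closed ball containing its support in the interior. Take spherical densities, smooth and positive on that ball and zero outside it, whose radial laws converge weakly to that of the example.

Since $\omega_S$ has a density on $R^s$, the law of $r\omega_S$ is continuous in $r>0$ in total variation. Hence the laws of $X_S$ converge in total variation. The function $m$ is bounded on the ball, and links may be truncated at the same bound. So $\operatorname{Var}m(X)$ and $\Delta_{\rm rel}$ converge.

The discontinuities of $m$ have probability zero under the limit law. Testing with a fixed $B$ and a bounded continuous link shows that the upper limit of $\Delta_{\rm all}$ is at most its value in the example. The lower bounds are therefore preserved. Finally, approximate $m$ in $L^2$ by polynomials in $x_S$. This changes every $\Delta(B)^{1/2}$ by at most the approximation error. □

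*Proof of Theorem 3* Put $N=p+2$ and $\nu=N-s$. We may regard $X$ as the first $p$ coordinates of a uniform point $\omega$ on the unit sphere of $R^N$. Write $\omega=(x,y)\in R^s\times R^\nu$, and extend $\beta$ by two zeros.

We use the following standard facts (Stein and Weiss 1971, Ch. IV). The space $L^2$ of the sphere is the orthogonal sum of the spaces $\mathcal H_k$ of spherical harmonics of degree $k$. For unit $\beta$, the elements of $\mathcal H_k$ fixed by $O(\beta^\perp)$ are the multiples of one unit vector $z_{k,\beta}$. These vectors span the functions of $\beta'\omega$, and

$$\langle H,z_{k,\beta}\rangle=H(\beta)/\sqrt{\dim\mathcal H_k},\qquad H\in\mathcal H_k.$$

If $m_k$ is the component of $m$ in $\mathcal H_k$, then $m_k$ is fixed by $O(R^\nu)$, and

$$\Delta(\beta)=\sum_{k\ge1}\big\{\|m_k\|^2-\langle m_k,z_{k,\beta}\rangle^2\big\}.\tag{11}$$

Quadratic forms $\omega'M\omega$ with $\operatorname{tr}M=0$ belong to $\mathcal H_2$, and their inner product is proportional to $\operatorname{tr}(M_1M_2)$. Since $z_{2,\beta}$ corresponds to a multiple of $\beta\beta'-I/N$, for $m=\omega'M\omega$ we get

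$$\varrho^2(\beta)=\frac N{N-1}\,\frac{(\beta'M\beta)^2}{\operatorname{tr}M^2}.\tag{12}$$

Taking $M=P_{\mathcal S}-sI/N$ gives (5).

(i) Choose a unit $u\in\mathcal S$ with $\beta_S=\|\beta_S\|u$. If $\beta_S=0$, any such $u$ will do. Apply Lemma 1 to $O(u^\perp)$ acting on $\mathcal H_k$, with $A=R^\nu$ and with $V$ a line in $A$ containing $\beta-\beta_S$. Its constant $\lambda$ satisfies $\lambda^2=(s-1)/(\nu p)$.

Put $a_k=\langle m_k,z_{k,u}\rangle$ and $c_k=\langle z_{k,\beta},z_{k,u}\rangle$. Then

$$|\langle m_k,z_{k,\beta}\rangle|\le|a_kc_k|+\lambda(\|m_k\|^2-a_k^2)^{1/2}(1-c_k^2)^{1/2}.$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $a_k^2+\lambda^2(\|m_k\|^2-a_k^2)$. Summing in (11) gives

$$\Delta(\beta)\ge(1-\lambda^2)\Delta(u)=\Delta(u)/L_1.$$

This proves the first part of (4) and the bound on $\Delta_{\rm rel}$.

If $\beta_S=0$, apply Lemma 1 to $O(R^N)$, with $A=R^\nu$ and $V$ spanned by $\beta$. It gives $\varrho^2(\beta)\le s/\{\nu(N-1)\}$, which is the second part of (4). By (5), equality holds for $m(x)=\|x_S\|^2$.

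To see that $L_1$ is optimal, take

$$m(x)=x_1^2+\frac p{s-1}\sum_{j=2}^sx_j^2.$$

Up to scale and an additive constant, this corresponds to

$$M=\operatorname{diag}\{1,\ \mu I_{s-1},\ -(N-1)I_\nu\},\qquad\mu=\frac{\nu(N-1)-1}{s-1}.$$

Let $e_j$ denote the coordinate vectors. By (12), up to a common positive factor,

$$\Delta(e_1)=\frac{\nu N^2p^2}{(N-1)(s-1)},\qquad\Delta(e_1)-\Delta(e_p)=\frac{N^2p}{N-1}.$$

Thus $\Delta(e_1)=L_1\Delta(e_p)$. Now take $\beta=e_p+te_1$ and let $t\downarrow0$.

Finally, Example 1 with $p=s+1\ge5$ has $\Delta_{\rm rel}/\Delta_{\rm all}=3(s-1)/(2s)$, which tends to $3/2$.

(ii) The condition $s>p/2+1$ means $s>\nu$. In this case (5) supplies the example.

Suppose that $s\le\nu$. Let $v\in R^\nu$ be a unit vector, and let $\bar m_k$ be the average of $m_k$ over $O(\mathcal S)$. Then $\bar m_k(v)=m_k(v)$. On the unit sphere of $\mathcal S$, the function $\bar m_k$ equals the mean of $m_k$ over that sphere.

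For odd $k$, $\bar m_k=0$. For $k=2l$, Laplace's equation shows that $\bar m_k$ is a multiple of

$$\sum_{j=0}^l(-1)^j\binom lj\frac{\|x\|^{2j}\|y\|^{2(l-j)}}{(s/2)_j(\nu/2)_{l-j}},$$

where $(a)_j$ is the rising factorial. Its absolute value is $1/(\nu/2)_l$ at $v$, and $1/(s/2)_l$ at unit vectors of $\mathcal S$. Since $s\le\nu$, it follows that $m_k(v)^2\le\int m_k(u)^2\,du$, where $u$ is uniform on the unit sphere of $\mathcal S$. Hence

$$\varrho^2(v)\le\int\varrho^2(u)\,du\le\varrho_{\rm rel}^2.$$

(iii) On $R^s$, define the homogeneous polynomial

$$f(x)=\operatorname{Re}\Big(x_1+\mathrm i\sqrt{x_2^2+x_3^2}\Big)^k=\sum_i(-1)^i\binom k{2i}x_1^{k-2i}(x_2^2+x_3^2)^i.$$

On the unit sphere, $|f|\le f(e_1)=1$. With $\nabla^2$ the Laplacian in $x$, put

$$H(x,y)=\sum_{j\le k/2}\frac{(-\|y\|^2/4)^j}{j!\,(\nu/2)_j}\,(\nabla^2)^jf(x).$$

This polynomial is harmonic and homogeneous of degree $k$. Substituting $\|y\|^2=1-\|x\|^2$ defines a polynomial $m$ in the relevant covariates. Since $H(x,0)=f(x)$, (11) gives $\varrho(\beta)/\varrho_{\rm rel}=|H(\beta)|$ for unit $\beta$.

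Direct differentiation and the Chu–Vandermonde identity give

$$(\nabla^2)^jf(e_1)=\frac{k!}{(k-2j)!}\sum_{i=0}^j(-1)^i\binom ji\frac{i!}{(1/2)_i}=\frac{k!}{(k-2j)!\,(1-2j)}.$$

Fix $t>0$, and let $\beta$ be the unit vector along $e_1+(t/k)e_p$. As $k\to\infty$, dominated convergence yields

$$H(\beta)\to\sum_{j\ge0}\frac{(-t^2/4)^j}{j!\,(\nu/2)_j(1-2j)}=1+t\int_0^t\frac{1-\Omega(r)}{r^2}\,dr,$$

where $\Omega(r)=\sum_j(-r^2/4)^j/\{j!(\nu/2)_j\}$. This is the characteristic function of one coordinate of a uniform point on the unit sphere of $R^\nu$. So $\Omega(r)\le1$, with strict inequality for small $r>0$. The limit is therefore unbounded in $t$. □

*Proof of Corollary 1* By (4), $\mathcal R(\beta_S)\le L_0\mathcal R(\beta)$. If $\beta\ne\beta_S$, deletion removes at least one coefficient, so

$$Q_\tau(\beta_S)\le Q_\tau(\beta)+\log L_0-\tau.$$

This proves the first claim.

For the second, use Example 1. The minimizers of $\mathcal R$ are the nonzero vectors with $\beta_S=0$. Among nonzero vectors, $Q_\tau$ is therefore minimized exactly by those with a single nonzero coefficient, placed outside $S$. They also beat $\beta=0$ for small $\sigma$, since $\mathcal R(0)/\mathcal R(e_p)\to L_0$ as $\sigma\to0$. □
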